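# Cubic overestimation in an unknown norm: the price of affine invariance in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularisation finds an $\epsilon$-critical point of a nonconvex function in $O(\epsilon^{-3/2})$ evaluations, provided it is told the norm in which the Hessian is Lipschitz continuous. We study the case where this norm, in which criticality is also measured, is known only to lie within a factor $\kappa$ of the Euclidean norm. The objective is bounded below, and its Hessian is bounded and Lipschitz continuous on $\mathbb R^n$.

We give a randomized cubic overestimation method that learns the norm from its unsuccessful iterations. With high probability, it attains the Nesterov–Polyak bound in all admissible norms at once, up to a factor $n^{3/4}$, logarithms, and an additive term polynomial in $n$ and these logarithms. In particular, $\kappa$ enters only through $\log\kappa$.

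Randomization is necessary for this. The complexity of deterministic second-order methods is $\min\{\kappa^{1/2}\epsilon^{-3/2},\epsilon^{-2}\}$, up to powers of $n$, logarithms and an arbitrarily small loss in the exponent. The lower bound holds in polylogarithmic dimension. Hence every deterministic affine-invariant second-order method has, in the worst case, an exponent no better than that of steepest descent.

All bounds count evaluations in exact arithmetic. The subproblems of our methods are not claimed to be solvable in polynomial time.

## 1 Introduction

Newton's method is indifferent to the coordinates in which a problem is posed. Its globalisations with good complexity bounds are not. Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$ and Hessian $H$, and let $H$ be $L$-Lipschitz continuous in a norm $\|\cdot\|$. Then
$$f(x+s)\le f(x)+g(x)^Ts+\tfrac12s^TH(x)s+\tfrac16L\|s\|^3. \tag{1.1}$$
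For the Euclidean norm, Nesterov and Polyak [14] showed that repeatedly minimizing the right-hand side drives the gradient below $\epsilon$ in $O(T)$ iterations. Here
$$T=\sqrt L\,\Delta\,\epsilon^{-3/2}, \tag{1.2}$$
and $\Delta$ bounds the initial optimality gap. This order is optimal [2].

The Adaptive Cubic Overestimation (ACO) algorithm of Cartis, Gould and Toint [3] removes the need to know $L$, but the norm remains an input. Those authors note that other norms may be used, at the cost of different constants. They also recall that affine invariance was the reason why Griewank [8], and later Weiser, Deuflhard and Erdmann [16], turned to cubic models.

The constants matter. If $f(x)=h(Ax)$, where $h$ is well scaled and $A$ has condition number $\kappa$, the Euclidean bound deteriorates to $O(\kappa^{3/2}T)$. Scaling also shows in the experiments of [3]. ACO solves BRYBND in 16 iterations, and fails within 10000 on its badly scaled version SBRYBND.

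We therefore ask whether the norm can be learned, as $L$ can. In other words, are Griewank's aim and the bound of Nesterov and Polyak compatible? Some reference to the given coordinates is unavoidable, since the derivatives of a function that is linear near the starting point single out no step. The natural goal is thus a bound that depends on the coordinates only through $\log\kappa$.

We assume that $H$ is $L$-Lipschitz continuous and bounded by $\kappa_H$ on $\mathbb R^n$, in an unknown norm within a factor $\kappa$ of the Euclidean norm, and that $\epsilon\le\kappa_H^2/L$. Let
$$\Theta=\min\{\kappa^{1/2}T,\ \kappa_H\Delta\epsilon^{-2}\},\qquad \ell=\log\big(3n\kappa\kappa_H/\sqrt{L\epsilon}\big). \tag{1.3}$$
Our results are as follows.

- A randomized method needs $O((n\ell)^{3/4}T)+\mathrm{poly}(n,\ell)$ evaluations, for any fixed success probability. It returns one point that is $\epsilon$-critical in every admissible norm, ellipsoidal or not. The factor $n^{3/4}$ can be removed if the additive term may be exponential in $n$ (Theorem 4.2).
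- A deterministic variant needs $O(n^{5/2}\ell^{3/2}\Theta+n^4\ell^2)$ evaluations (Theorem 4.3).
- For every $\eta\in(0,1)$, every deterministic second-order method needs $\Theta^{1-\eta}$ evaluations, provided $\Theta$ is large and $T\ge(\log\Theta)^5$. Ellipsoidal norms and dimension $O(\log^2\Theta)$ suffice (Theorem 5.3). In particular, deterministic affine-invariant methods need $\epsilon^{-2+\eta}$ evaluations (Corollary 5.4).

Cartis, Gould and Toint [4] showed that Newton's method can be as slow as steepest descent. Corollary 5.4 shows that the same is true of every deterministic second-order method that retains its invariance.

Cubic regularisation in a known general norm is analysed by Gratton and Toint [7], and adaptive ellipsoidal norms are used in [12]. Affine-invariant cubic methods with global rates exist for convex functions under self-concordance-type assumptions [9]. Closest in spirit is the multidimensional backtracking of Kunstner et al. [13], which uses failed steps as cuts to find a diagonal preconditioner for strongly convex problems. Gaps between deterministic and randomized methods are known for nonsmooth problems [10] and for derivative-only methods in one dimension [5]. We know of no earlier $\epsilon^{-3/2}$-type bound for nonconvex problems that is polylogarithmic in $\kappa$, and of no earlier result that rules one out for deterministic methods.

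The paper is organized as follows. Section 2 states the assumptions and the method. Section 3 shows how an unsuccessful iteration refines the norm. The upper bounds are derived in §4 and the lower bounds in §5. We draw conclusions in §6.

## 2 Cubic overestimation in an unknown norm

### 2.1 Assumptions

For any norm, $\|\cdot\|_*$ denotes its dual, and $\|A\|=\max\{|v^TAw|:\|v\|,\|w\|\le1\}$ for a matrix $A$. Higher derivatives are measured in the same way. We start from $x_0=0$ and assume

**AF.1** $\quad f\in C^2(\mathbb R^n)$ and $f(x_0)-\inf f\le\Delta$.

A norm is *admissible* if, for all $v,x,y\in\mathbb R^n$,

**AN.1** $\quad\|v\|_2\le\|v\|\le\kappa\|v\|_2$,

**AN.2** $\quad\|H(x)\|\le\kappa_H$,

**AN.3** $\quad\|H(x)-H(y)\|\le L\|x-y\|$.

Throughout, we assume AF.1, that an admissible norm exists, and that $0<\epsilon\le\kappa_H^2/L$. The last condition gives $T\le\Theta$.

A *method* knows $n,\kappa,\kappa_H,L,\Delta$ and $\epsilon$, but not the norm. It evaluates $(f,g,H)$ at points of its choice, and must return a point with $\|g\|_*\le\epsilon$. Only evaluations are counted. The letter $C$ denotes absolute constants, which may change from line to line.

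The third-order variation of $f$ along $v$ can be measured without any norm, by
$$\rho(v)=\sup_{x,\ t\neq0}\frac{|v^T(H(x+tv)-H(x))v|}{|t|}. \tag{2.1}$$
This function is homogeneous of degree three, and $\rho(v)\le L\|v\|^3$ for every admissible norm.

### 2.2 The method

In place of the scalar weight of ACO, we keep a list of cubic forms $c_1,c_2,\dots$, called *cuts*. Given $\sigma_0\ge L$ and an integer $q\in[1,n]$, let
$$R(v)=\Big[(\sigma_0\|v\|_2^3)^{2q}+\sum_ic_i(v)^{2q}\Big]^{1/(2q)}. \tag{2.2}$$
Let $\|\cdot\|_R$ be the norm whose unit ball is the convex hull of $\{v:R(v)\le1\}$, and let $\|\cdot\|_{R*}$ be its dual. We call the extreme points of this ball *extreme directions*. They lie both on its boundary and in $\{R\le1\}$. Hence
$$\sigma_0\|v\|_2^3\le\|v\|_R^3\le R(v)\ \text{ for all }v,\qquad \|u\|_R=R(u)=1\ \text{ for extreme }u. \tag{2.3}$$
Since $\|v\|\le\kappa L^{-1/3}\|v\|_R$, we always have the crude bounds
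$$\|H(x)\|_R\le\bar\kappa:=\kappa^2\kappa_HL^{-2/3},\qquad \|H(x)-H(y)\|_R\le\kappa^3\|x-y\|_R. \tag{2.4}$$
The method also uses a length $r>0$ and an integer $J$ such that
$$2^J\ge48(n+1)\kappa^6(1+\bar\kappa/r). \tag{2.5}$$

**Algorithm 2.1: Cubic overestimation with a learned norm.**

Given $q,\sigma_0,r$ and $J$, set $\sigma=40J$ and start with no cuts. For $k=0,1,\dots$, let $Q_k$ be the second-order Taylor polynomial of $f$ at $x_k$.

1. Compute a global minimizer $s_k$ of $m_k(s)=Q_k(x_k+s)+\frac13\sigma\|s\|_R^3$. Set $x^+=x_k+s_k$ and $r_k=\max(r,\|s_k\|_R)$.
2. Test whether
$$|(f-Q_k)(x^+)|\le\tfrac13\sigma r_k^3,\quad \|\nabla(f-Q_k)(x^+)\|_{R*}\le\sigma r_k^2,\quad \|H(x^+)-H(x_k)\|_R\le\sigma r_k. \tag{2.6}$$
3. If (2.6) holds and $\|s_k\|_R<r$, return $x^+$.
4. If (2.6) holds and $\|s_k\|_R\ge r$, set $x_{k+1}=x^+$. [successful iteration]
5. If (2.6) fails, set $x_{k+1}=x_k$ and add a cut as described in §3. [unsuccessful iteration]

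The analysis of Steps 3 and 4 is standard (compare [3, 7]).

**Lemma 2.1.** There are at most $6\Delta/(\sigma r^3)$ successful iterations. A returned point satisfies
$$\|g(x^+)\|_{R*}\le2\sigma r^2\quad\text{and}\quad v^TH(x^+)v\ge-6\sigma r\|v\|_R^2\ \text{ for all }v. \tag{2.7}$$

**Proof.** Drop the index $k$, and write $g=g(x)$ and $H=H(x)$. The vector $-(g+Hs)$ is a subgradient of $\frac13\sigma\|\cdot\|_R^3$ at $s$. Thus
$$\|g+Hs\|_{R*}\le\sigma\|s\|_R^2,\qquad (g+Hs)^Ts=-\sigma\|s\|_R^3.$$
Also $g^Ts\le0$, because $m(s)\le m(-s)$. Therefore
$$m(s)-f(x)=\tfrac12g^Ts+\tfrac12(g+Hs)^Ts+\tfrac13\sigma\|s\|_R^3\le-\tfrac16\sigma\|s\|_R^3.$$
On a successful iteration $f(x^+)\le m(s)$, which proves the first claim.

At termination $\|s\|_R<r$, and the gradient bound follows from (2.6). If $\|v\|_R=1$, then
$$0\le m(s+rv)+m(s-rv)-2m(s)\le r^2v^THv+\tfrac{14}3\sigma r^3.$$
The last test in (2.6) now gives the curvature bound. □

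## 3 On refining the norm

A useful cut must be at least as large as $R$ in some direction, and yet be controlled by the unknown norm in every direction. There are two obstacles. First, the set $\{R\le1\}$ is not convex, so the failed step may be long when measured by $R$ and contradict nothing. Second, Hessian differences along one direction say little about third derivatives along another. We deal with the first obstacle in §3.1 and with the second in §3.2 and §3.3.

### 3.1 Moving a failure to an extreme direction

For $\lambda\ge1$, a pair $(x,x')$ is a *$\lambda$-witness of size $r'$* if
$$\|x'-x\|_R\le r',\qquad \|H(x')-H(x)\|_R\ge10J\lambda r',\qquad r'\ge r/\lambda^2. \tag{3.1}$$
By (2.4), this forces $\lambda\le\kappa^3$ and $r'\ge r/\kappa^6$. We write $F=f/\lambda$ and $H_F=H/\lambda$. The bounds (2.4) also hold for $H_F$.

**Lemma 3.1.** Let $Q$ be the second-order Taylor polynomial of $F$ at $x$, and let $A(t)=H_F(x+ts)-H_F(x)$. With $O(J)$ evaluations, one can find $t,t'\in(0,1]$ such that
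$$|s^TA(t)s|\ge|(F-Q)(x+s)|-\tfrac1{24}\|s\|_R^3,$$
$$\|A(t')s\|_{R*}\ge\|\nabla(F-Q)(x+s)\|_{R*}-\tfrac1{24}\|s\|_R^2.$$
In particular, an unsuccessful iteration yields a $1$-witness of size $r_k$ after $O(J)$ evaluations.

**Proof.** Let $\psi$ have a $\Lambda$-Lipschitz derivative on an interval of length at most one. Bisect $J$ times, always keeping a half with the larger absolute increment. The modulus of the mean slope never decreases. At the final right endpoint, $|\psi'|$ is therefore at least the modulus of the initial mean slope, less $\Lambda2^{-J}$.

For the second inequality, apply this to $\psi(t)=e^T\nabla(F-Q)(x+ts)$, where $e$ is a unit vector attaining the dual norm at $t=1$. Here $\Lambda=\kappa^3\|s\|_R^2$.

For the first, apply it to $\varphi(t)=(F-Q)(x+ts)$ on $[0,1]$, which gives a point $t_1$. Then apply it to $\varphi'$ on $[0,t_1]$. Both times $\Lambda=\kappa^3\|s\|_R^3$. The stated errors follow from $\kappa^32^{-J}\le1/48$.

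The last claim holds because $\|s_k\|_R\le r_k$ and $\sigma/3-1/24\ge10J$. □

The next lemma is a constructive form of a classical principle due to Bernstein (see also [11]): smoothness along several separate directions implies joint smoothness, up to a logarithm. The dyadic telescoping in its proof is that of Marchaud's inequality.

**Lemma 3.2.** Given a $\lambda$-witness of size $r'$, let $\tau=r'/(n+1)$. With $O(nJ)$ evaluations, one can find a point $y$, an extreme direction $u$ and $t>0$ such that
$$|u^T(H_F(y+tu)-H_F(y))u|\ge a:=(t+\tau)/8. \tag{3.2}$$

**Proof.** Let $\delta_h^uF(y)=[F(y+hu)-F(y-hu)]/(2h)$. These operators commute, and the absolute values of the coefficients of $\delta^u_h$ sum to $1/h$. We shall check $O(nJ)$ inequalities of the form
$$|(\delta_{2h}^u-\delta_h^u)F(y)|\le h(h+\tau),\qquad u\text{ extreme}. \tag{3.3}$$
We first show that one of them fails. Suppose that all those used below hold.

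Let $u,v,w$ be extreme directions, and put
$$D_2(y,h)=\delta_h^v\delta_h^wF(y),\qquad D_3(y,h)=\delta_h^u\delta_h^v\delta_h^wF(y).$$
Replace $h$ by $2h$ in one factor at a time. A bounded number of instances of (3.3) then give
$$|D_2(y,2h)-D_2(y,h)|\le2(h+\tau),\qquad |D_3(y,2h)-D_3(y,h)|\le2(1+\tau/h). \tag{3.4}$$
Moreover, $D_2(y,h)$ is the average of $v^TH_Fw$ over $y+[-h,h]v+[-h,h]w$. Hence (2.4) gives
$$|D_2(y,h)-v^TH_F(y)w|\le2\kappa^3h,\qquad |D_3(y,h)|\le\bar\kappa/h. \tag{3.5}$$

Fix $\alpha>0$ and let $y_\pm=y\pm\alpha u$. Summing the first bound in (3.4) over $h=2^{-j}\alpha$, $1\le j\le J$, and using (3.5), we obtain
$$|D_2(y_\pm,\alpha)-v^TH_F(y_\pm)w|\le3\alpha+2J\tau.$$
Next sum the second bound over $h=2^j\alpha$, $0\le j<J$. Since $\bar\kappa2^{-J}\le\tau$ by (2.5),
$$|D_2(y_+,\alpha)-D_2(y_-,\alpha)|=2\alpha|D_3(y,\alpha)|\le4J\alpha+10\tau.$$
As $J\ge5$, it follows that
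$$|v^T(H_F(y_+)-H_F(y_-))w|\le6J(\alpha+\tau). \tag{3.6}$$

Let $(x,x')$ be the witness. Choose extreme directions $v,w$ with $|v^T(H_F(x')-H_F(x))w|\ge10Jr'$. By Carathéodory's theorem,
$$x'-x=\sum_{j=1}^{n+1}2\alpha_ju_j,\qquad u_j\text{ extreme},\quad \alpha_j\ge0,\quad \sum_j2\alpha_j\le r'.$$
Apply (3.6) to each nontrivial edge of the corresponding polygonal path from $x$ to $x'$, and add. This gives $10Jr'\le9Jr'$, a contradiction.

So one of the checked inequalities (3.3) fails, say at $(y,u,h)$. Let $\varphi(t)$ be $F(y+tu)$ minus its second-order Taylor polynomial at $t=0$. Then
$$|\varphi(2h)-2\varphi(h)+2\varphi(-h)-\varphi(-2h)|>4h^2(h+\tau).$$
Hence $|\varphi(t_0)|>t_0^2(h+\tau)/3$ for some $t_0\in\{\pm h,\pm2h\}$. Changing the sign of $u$ if necessary, we may assume $t_0>0$. Lemma 3.1 with $s=t_0u$ gives $t\in(0,2h]$ such that
$$|u^T(H_F(y+tu)-H_F(y))u|\ge\frac{h+\tau}3-\frac h{12}\ge\frac{t+\tau}8.\qquad □$$

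### 3.2 A deterministic cut

Apply Lemma 3.2 to the $1$-witness from Lemma 3.1. Let $z$ be a linear functional with $z(u)=1$ and $|z(v)|\le\|v\|_R$ for all $v$. The *deterministic cut* is
$$c(v)=z(v)\,v^T(H(y+tu)-H(y))v/a. \tag{3.7}$$
It satisfies $|c(u)|\ge1=R(u)$. We have $\|u\|\le\kappa\sigma_0^{-1/3}$ and $\tau\ge r/(n+1)$. Hence AN.2 and AN.3 give, for every admissible norm,
$$|c(v)|\le\mu\|v\|^2\|v\|_R,\qquad \mu:=8\min\{\kappa L\sigma_0^{-1/3},\ 2(n+1)\kappa_H/r\}. \tag{3.8}$$

### 3.3 A random cut

To remove $\kappa$ from (3.8), we average the third derivative over a thin box around the segment $[y,y+tu]$. This average is bounded by $\rho$, and can be estimated from Hessians on the faces of the box. If the sampled Hessians vary too much for the estimate to be useful, they provide a stronger witness, and we start again.

Let $p\in(0,1)$ be a failure probability. With an absolute constant $C_*$ to be fixed in Lemma 4.1, define
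$$d=\binom{n+3q-1}{3q},\qquad \bar m=\lceil C_*dqJ\rceil,\qquad \Gamma=\bar m^{1/(2q)}, \tag{3.9}$$
$$\vartheta=320(n+1)J,\qquad \zeta=\frac1{26\vartheta^4\Gamma},\qquad M=\Big\lceil\frac2{\zeta^2}\log\frac{4n\bar mJ(3\kappa^3/\zeta)^n}{p}\Big\rceil.$$

**Algorithm 3.1: A random cut.**

Start from the $1$-witness given by Lemma 3.1.

1. Apply Lemma 3.2 to the current $\lambda$-witness, obtaining $y,u,t,a$. Set $\omega=a/(40n\vartheta J)$ and $Y=90\vartheta Ja$.
2. Choose a basis $e_1=u,e_2,\dots,e_n$ with $\|e_j\|_R=1$, whose coordinate functionals satisfy $|z_j(v)|\le2\|v\|_R$. Set $\omega_1=t$, and $\omega_j=\omega$ for $j\ge2$.
3. Evaluate $H$ at $M$ independent uniform points on each of the $2n$ faces of the box $y+\sum_j[0,\omega_j]e_j$.
4. Look for a sample $\xi$ of either of the following kinds:
   - (a) $\xi$ lies on the face $y'+\sum_{j\ge2}[0,\omega]e_j$, where $y'\in\{y,y+tu\}$, and $\|H_F(\xi)-H_F(y')\|_R>a/4$;
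   - (b) $\|H_F(\xi)-H_F(y')\|_R>Y$, where $y'=y$.

   If there is one, return to Step 1 with the $\vartheta\lambda$-witness $(y',\xi)$.
5. Otherwise, let $A_j$ be the sample mean of $H_F$ on the upper $j$th face minus that on the lower $j$th face. Return
$$c(v)=\frac{2t}a\sum_{j=1}^n\frac{z_j(v)\,v^TA_jv}{\omega_j}. \tag{3.10}$$

The basis in Step 2 exists. Take for $z_1$ a supporting functional at $u$, and for $e_2,\dots,e_n$ an Auerbach basis of its kernel.

**Lemma 3.3.** Algorithm 3.1 stops after at most $J$ passes, and its cut satisfies $|c(u)|\ge1=R(u)$. With probability at least $1-p/\bar m$, conditional on the past,
$$|c(v)|\le16\rho(v)+\frac{\|v\|_R^3}{2\Gamma}\quad\text{for all }v. \tag{3.11}$$

**Proof.** In case (a), $\|\xi-y'\|_R\le n\omega$ and $\lambda a/4=10J(\vartheta\lambda)n\omega$. In case (b), $\|\xi-y\|_R\le t+n\omega\le9a$ and $\lambda Y=10J(\vartheta\lambda)9a$. Furthermore, $9a\ge n\omega\ge r'/\vartheta^2$. So Step 4 does produce a $\vartheta\lambda$-witness. Since every witness has $\lambda\le\kappa^3$, there are at most $J$ passes.

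In Step 5 we have $c(u)=2u^TA_1u/a$. By (3.2) and the absence of samples of kind (a), $|u^TA_1u|\ge a/2$. Thus $|c(u)|\ge1$.

Now consider one pass, and condition on everything that precedes its sampling. Fix $v$ with $\|v\|_R=1$. Let $\theta(x)$ be the number $v^T(H_F(x)-H_F(y))v$, truncated to $[-Y,Y]$. This function is Lipschitz continuous. Truncation does not increase increments, so $|\partial_v\theta|\le\rho(v)$ almost everywhere.

Let $\theta_j^\pm$ be the means of $\theta$ on the two $j$th faces. Averaging $\partial_v\theta=\sum_jz_j(v)\partial_{e_j}\theta$ over the box gives
$$\Big|\sum_jz_j(v)\frac{\theta_j^+-\theta_j^-}{\omega_j}\Big|\le\rho(v). \tag{3.12}$$
By Hoeffding's inequality, all $2n$ sample means of $\theta$ are within $\zeta Y$ of the true means, except with probability $4ne^{-M\zeta^2/2}$. If Step 5 is reached, the truncation is inactive at every sample. The difference of the two sample means on the $j$th faces is then exactly $v^TA_jv$.

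Since $t/\omega_j\le\vartheta^2$ for all $j$, we have
$$\frac{2t}a\sum_j\frac{4Y}{\omega_j}\le3\vartheta^4. \tag{3.13}$$
Together with (3.12) and $2t/a\le16$, this gives $|c(v)|\le16\rho(v)+3\vartheta^4\zeta$.

Apply this bound on a $(\zeta/\kappa^3)$-net of the unit sphere of $\|\cdot\|_R$ with at most $(3\kappa^3/\zeta)^n$ points. The failure probability is at most $p/(\bar mJ)$ per pass. On the unit ball, $c$ is $9\vartheta^4$-Lipschitz, by (3.13) and $\|A_j\|_R\le2Y$. Also $\rho$ is $3\kappa^3$-Lipschitz there, by (2.1) and (2.4). Hence every unit vector satisfies
$$|c(v)|\le16\rho(v)+13\vartheta^4\zeta=16\rho(v)+1/(2\Gamma).$$
Homogeneity gives (3.11). □

## 4 Worst-case evaluation complexity bounds

We count the cuts by a determinant argument, familiar from online learning [6], in a space of symmetric tensors. Higher tensor powers trade size for accuracy, as in Barvinok's approximation of norms by polynomials [1]. From $d\le(e(n+3q)/(3q))^{3q}$ and (3.9), we have
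$$\Gamma\le C(1+n/q)^{3/2}J^{1/2}. \tag{4.1}$$

**Lemma 4.1.** Let $C_*$ be sufficiently large.

(i) With random cuts, and with probability at least $1-p$, fewer than $\bar m$ cuts are made, and throughout the run
$$R(v)\le2\sigma_0\|v\|_2^3+32\Gamma\rho(v)\quad\text{for all }v. \tag{4.2}$$

(ii) With deterministic cuts, fewer than $\bar m$ cuts are made, and throughout the run
$$R(v)^{2/3}\le\sigma_0^{2/3}\|v\|_2^2+\Gamma\mu\|v\|^2\quad\text{for all }v\text{ and all admissible norms}. \tag{4.3}$$

**Proof.** In case (i), we work on the event that (3.11) holds for each of the first $\bar m$ cuts that are made. It has probability at least $1-p$.

As long as there are at most $\bar m$ cuts, (2.2) gives
$$R(v)\le\sigma_0\|v\|_2^3+\Gamma\max_i|c_i(v)|.$$
The function $R$ only increases during the run. So each earlier norm of $v$ is at most the current $R(v)^{1/3}$. Substituting (3.11) gives (4.2). Substituting (3.8) and dividing by $R(v)^{1/3}$ gives (4.3). In either case, AN.1 and $L\le\sigma_0$ imply
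$$|c_i(v)|\le R(v)\le(34\Gamma\kappa^3)^{3/2}\sigma_0\|v\|_2^3. \tag{4.4}$$

The symmetric tensors of order $3q$ form a Euclidean space of dimension $d$. Let $t_i$ be the tensor with $\langle t_i,v^{\otimes3q}\rangle=(c_i(v)/\sigma_0)^q$, and let $W=I+\sum_it_it_i^T$. Then
$$\langle Wv^{\otimes3q},v^{\otimes3q}\rangle=(R(v)/\sigma_0)^{2q}.$$
A new cut has $|c(u)|\ge R(u)$ for some $u\neq0$. By the Cauchy–Schwarz inequality, its tensor $t$ satisfies $t^TW^{-1}t\ge1$. So each cut at least doubles $\det W$.

By polarization, the Frobenius norm of a cubic form is at most $5n^{3/2}$ times its maximum on the Euclidean unit sphere. Symmetrization does not increase this norm. Thus (4.4) gives $\|t_i\|_2\le[5(34n\Gamma\kappa^3)^{3/2}]^q$. If $\bar m$ cuts were made, we would have
$$2^{\bar m}\le\det W\le\Big(1+\bar m\big[5(34n\Gamma\kappa^3)^{3/2}\big]^{2q}\Big)^d.$$
By (2.5) and $\Gamma^{2q}=\bar m$, this implies $\bar m\le Cd(qJ+\log\bar m)$, with $C$ independent of $C_*$. Since $\log d\le3qJ$, this contradicts (3.9) when $C_*$ is large. □

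We are now ready for the main upper bound.

**Theorem 4.2.** Let AF.1 hold, let an admissible norm exist, and let $0<\epsilon\le\kappa_H^2/L$. Let $p\in(0,1)$, $q\in\{1,\dots,n\}$ and $\beta=((1+n/q)\ell)^{3/4}$. The parameters of Algorithm 2.1 with random cuts can be chosen, without knowledge of the norm, so that the following holds with probability at least $1-p$. The algorithm stops after at most
$$C\beta\,\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\binom{n+3q-1}{3q}\big(2n\ell\log(3/p)\big)^C \tag{4.5}$$
evaluations. Its output satisfies, simultaneously for every admissible norm,
$$\|g(x^+)\|_*\le\epsilon\quad\text{and}\quad v^TH(x^+)v\ge-C\beta\sqrt{L\epsilon}\,\|v\|^2\ \text{ for all }v. \tag{4.6}$$

**Proof.** Take $\sigma_0=L$, and define $r$ by $2\sigma r^2(34\Gamma L)^{1/3}=\epsilon$. By (4.1),
$$\bar\kappa/r\le CnJ\kappa^3\kappa_H/\sqrt{L\epsilon}. \tag{4.7}$$
So (2.5) holds for $J=\lceil C'\ell\rceil$, with a suitable absolute constant $C'$.

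On the event of Lemma 4.1(i), (2.3) and (4.2) give $\|v\|_R^3\le34\Gamma L\|v\|^3$ for every admissible norm. Also $\sqrt{\sigma\Gamma}\le C\beta$. Thus (2.7) implies (4.6), and the number of successful iterations is at most
$$\frac{6\Delta}{\sigma r^3}\le C\sqrt{\sigma\Gamma}\,T\le C\beta T.$$
There are fewer than $\bar m$ unsuccessful iterations. Each costs $O(J(nJ+nM))$ evaluations, by Lemmas 3.1–3.3. This gives the second term of (4.5). □

For $q=1$, the bound is $O((n\ell)^{3/4}T)$ plus a polynomial in $n$, $\ell$ and $\log(1/p)$. For $q=n$, its first term is $O(\ell^{3/4}T)$.

**Theorem 4.3.** Let AF.1 hold, let an admissible norm exist, and let $0<\epsilon\le\kappa_H^2/L$. For suitable parameters, chosen without knowledge of the norm, Algorithm 2.1 with deterministic cuts stops after at most
$$C\big(n^{5/2}\ell^{3/2}\,\Theta+n^4\ell^2\big)$$
evaluations. Its output satisfies $\|g(x^+)\|_*\le\epsilon$ for every admissible norm.

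**Proof.** Take $q=1$ and $\sigma_0=\min\{\kappa L,\kappa_H^2/\epsilon\}$. Then $\sigma_0\ge L$ and $\Theta=\sqrt{\sigma_0}\,\Delta\epsilon^{-3/2}$. Let
$$r=\varrho\,\epsilon^{1/2}\sigma_0^{-1/6},\qquad \varrho^{-3}=68\sigma^2(n+1)\Gamma.$$
Again (4.7) holds, so we may take $J=O(\ell)$.

For either value of $\sigma_0$, (3.8) gives $\mu\le16(n+1)\sigma_0^{2/3}/\varrho$. Hence (4.3) yields
$$\|v\|_R^2\le17(n+1)\Gamma\sigma_0^{2/3}\varrho^{-1}\|v\|^2.$$
By (2.7),
$$\|g(x^+)\|_*\le2\sigma\big(17(n+1)\Gamma\big)^{1/2}\varrho^{3/2}\epsilon=\epsilon.$$
There are at most $6\Theta/(\sigma\varrho^3)\le Cn^{5/2}J^{3/2}\Theta$ successful iterations. There are $O(n^3J)$ unsuccessful ones, each costing $O(nJ)$ evaluations. □

## 5 Lower bounds

We first construct a function that is hard in the Euclidean norm in low dimension. We then show that the answers a deterministic method receives on it are also the answers for another function, whose Hessian varies about $\kappa$ times more slowly in a suitable norm. Constants written $C_\eta$ depend only on $\eta$.

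### 5.1 A hard function in low dimension

The chain argument below is that of Carmon et al. [2]. We nest short chains, like the digits of a counter, to keep the dimension small. Lower bounds in logarithmic dimension for a known norm also appear in [18]. We give a full construction because §5.2 uses its particular form.

**Lemma 5.1.** For each $\eta\in(0,1)$ there is an integer $b\ge2$ with the following property. Let $m\ge3$, $N=b^m$ and $E=2bN^{1+\eta}$. There exist

- a dimension $n_1$ with $12\log_2N+18\le n_1\le C_\eta m^2$,
- a convex function $\Psi\ge0$ on $\mathbb R^{n_1}$ with $\Psi(0)=0$, and
- a random function $G:\mathbb R^{n_1}\to[0,E]$,

such that $\Psi$ and $G$ are $C^3$, with Euclidean derivatives of orders one to three bounded by $1$. For any method that evaluates $G$ and its derivatives, with probability at least $3/4$ its first $N$ points all satisfy
$$\|\nabla(\Psi-G)\|_2\ge\gamma:=1/(C_\eta m).$$

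**Proof.** *Construction.* Let $\nu=\lceil2\log_2N\rceil+3$. We use three radial functions on $\mathbb R^\nu$:

- $\phi(\xi)=\max(0,1-\|\xi\|_2^2)^4$;
- a smooth, radially nonincreasing $\chi$, equal to $1$ for $\|\xi\|_2\le1/3$ and to $0$ for $\|\xi\|_2\ge2/3$;
- a smooth convex $\psi$, equal to $0$ for $\|\xi\|_2\le5$ and with radial slope $1$ for $\|\xi\|_2\ge6$.

Their first three derivatives are bounded independently of $\nu$. By a volume argument, the ball of radius $4$ contains $2^\nu$ points at mutual distances greater than $2$. A *key* is a uniformly random choice among these points.

Let $K=C_0b$, where $C_0\ge2$ is a large absolute constant, and choose $b$ so that $C_0\le b^\eta$. There are $m$ levels. Level $j$ has $b$ vector variables $x_{j,i}\in\mathbb R^\nu$, so that $n_1=mb\nu$. Put
$$\Psi_j=\sum_{l\le j}\sum_iK^l\psi(x_{l,i}/K^l).$$

We define functions $G_j$ and $Z_j$ of the first $j$ levels, starting from $G_0=0$ and $Z_0=1$. Take independent keys $\theta_1,\dots,\theta_b$, and independent copies $(G^i_{j-1},Z^i_{j-1})$ of the previous pair. All the copies act on the same variables. With $\xi_i=x_{j,i}/K^j$, set
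$$\chi_i=\chi(\xi_i-\theta_i),\qquad \pi_i=\chi_1\cdots\chi_{i-1}(1-\chi_i),\qquad Z_j=\chi_1\cdots\chi_b,$$
$$G_j=K^j\sum_{i=1}^b\phi(\xi_i-\theta_i)+\sum_{i=1}^b\pi_i\Big[G_{j-1}^i+K^{j-2}Z_{j-1}^i\,\phi\Big(\frac{\xi_i-\theta_i}{20}\Big)\Big]. \tag{5.1}$$
We call $\phi(\xi_i-\theta_i)$ the *well* of the key $\theta_i$, $\chi_i$ its *gate*, and $\phi((\xi_i-\theta_i)/20)$ its *pointer*.

*Size.* We have $\sum_i\pi_i+Z_j=1$. By induction, $0\le G_j\le2bK^j$, and the brackets in (5.1) lie in $[0,3bK^{j-1}]$. In particular, $G_m\le E$.

The derivatives of $\pi_i$ and $Z_j$ of orders one to three are at most $C_\eta K^{-j}$. Let $B_j$ be the best common bound on those of $G_j$. Leibniz's rule gives $B_j\le(1+C_\eta K^{-j})B_{j-1}+C_\eta$. So $B_m\le C_\eta m$, and the same bound holds for $\Psi_m$.

*The gradient.* We claim that, for an absolute constant $c>0$ and every $t\in[0,K^{j-1}]$,
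$$Z_j<1\quad\Longrightarrow\quad\|\nabla(\Psi_j-G_j-tZ_j)\|_2\ge cK^{-2}. \tag{5.2}$$
This is vacuous for $j=0$. Let $j\ge1$.

Suppose first that $\|\xi_i-\theta_i\|_2\in[1/3,2/3]$ for some $i$. Then $\psi$ vanishes near $\xi_i$. The well of $\theta_i$ contributes at least $0.9K^j$ to the norm of the $\xi_i$-gradient. All other terms contribute at most $CbK^{j-1}=CK^j/C_0$. For large $C_0$, the $x_{j,i}$-gradient therefore has norm at least $1/2$.

Otherwise, each $\chi_i$ is locally constant, with value $0$ or $1$. Let $i$ be the first index with $\chi_i=0$. Locally, $\pi_i=1$, while $Z_j$ and the other $\pi_l$ vanish. If $Z_{j-1}^i<1$, the induction hypothesis applies to the lower levels.

If $Z^i_{j-1}=1$, the $\xi_i$-gradient is $K^j\nabla\psi(\xi_i)$ plus nonnegative multiples of $\xi_i-\theta_i$, which come from the well and the pointer. These vectors have nonnegative inner products, because $\|\theta_i\|_2\le4$. If $\|\xi_i\|_2\ge6$, the first has norm $K^j$. If not, then $2/3<\|\xi_i-\theta_i\|_2\le10$, and the pointer contributes at least $cK^{j-2}$. Dividing by $K^j$ proves (5.2).

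*Information.* Order the keys recursively: those of the first copy, then $\theta_1$, those of the second copy, then $\theta_2$, and so on. There are between $N$ and $2N$ keys in all. When (5.1) is expanded, the pointer of each key but the first is multiplied by the gate of the preceding key. Above level one, that gate is a factor of $Z^i_{j-1}$. At level one, it is a factor of a weight $\pi_i$ at the same or a higher level.

Say that a point *hits* a key $\theta$ if the corresponding variable satisfies $\|\xi-\theta\|_2\le1$. Obtain $G^{[k]}$ from $G_m$ by setting to zero the wells and gates of keys $k,k+1,\dots$ and the pointers of keys $k+1,k+2,\dots$. This function depends only on the first $k$ keys. It agrees with $G_m$ near any point that hits no key of index $k$ or more.

Run the method, answering its $k$th evaluation with $G^{[k]}$. Its $k$th point is then independent of the keys of index $k$ or more, and hits each with probability at most $2^{-\nu}$. Except with probability $2N^22^{-\nu}\le1/4$, no such hit occurs for $k\le N$. In that case all the answers are those of $G_m$, and the last key is never hit. So $Z_m=0$ at all $N$ points, and (5.2) applies with $t=0$.

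Dividing $\Psi_m$ and $G_m$ by $C_\eta m$ completes the proof. □

Lemma 5.1 shows that the exponent $3/2$ in Theorem 4.2 is optimal, even if powers of $n$ are allowed. Indeed, take $f(x)=\alpha(\Psi-G)(x/h)$ with $h=2\gamma^{-1}\sqrt{\epsilon/L}$ and $\alpha=2\epsilon h/\gamma$. The Euclidean norm is admissible, and the gap is at most $4\Delta E/(\gamma^2T)$. For large $T$, this permits $N\ge T^{1-\eta}$.

### 5.2 Choosing the norm after the run

The next lemma is a Whitney-type extension [17]. We use Shepard's weights [15] to keep its constants logarithmic in the number of points.

**Lemma 5.2.** Use the notation of Lemma 5.1. Let $\kappa\ge1$, and consider any deterministic method on $\mathbb R^{2n_1}$ whose first point is $0$. There exist an ellipsoidal norm satisfying AN.1 and a smooth function $f$ such that
$$\|D^2f\|\le C_\eta m^2,\qquad \|D^3f\|\le C_\eta m^3/\kappa,\qquad f(0)-\inf f\le C(E+\sqrt\kappa). \tag{5.3}$$
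At each of the first $N$ points of the method applied to $f$, we have $\|g\|_*\ge\gamma/4$, and $H$ is nonsingular.

**Proof.** *The run.* For $x,x'\in\mathbb R^{n_1}$, let $\hat\chi(x')=\chi(x'/(3\sqrt E))$, with the same radial profile as before. Define
$$\hat F(x,x')=\Psi(x)-\hat\chi(x')G(x)+C_1\|x'\|_2^2,$$
where the absolute constant $C_1\ge1$ is fixed below. The second and third derivatives of $\hat F$ are bounded by $C$. If $\|x'\|_2\le\sqrt E$, its $x$-gradient is $\nabla(\Psi-G)$. Otherwise, its radial derivative in $x'$ is at least $1$.

Run the method on $\hat F$, with one change. Before answering at a new point $y$, add to $\hat F$ a small multiple of $\|\cdot-y\|_2^2$, cut off so as to vanish near all earlier points. Choose the multiple so that the Hessian at $y$ is nonsingular. Keep the sum of all these additions, and its first three derivatives, below $\gamma/(2\kappa^2)$.

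This whole process is a deterministic method that evaluates $G$. By Lemma 5.1, we may fix $G$ so that the first $N$ points satisfy $\|\nabla\hat F\|_2\ge\gamma/2$, where $\hat F$ now includes the additions. Let $y_1=0,y_2,\dots$ be the distinct points among them. Let $Q_i$ be the second-order Taylor polynomial of $\hat F$ at $y_i$.

*The norm.* For an orthogonal matrix $U$, let $P$ be the orthogonal projector onto $\{(v_1,Uv_1):v_1\in\mathbb R^{n_1}\}$. For $v=(v_1,v_2)$,
$$\|Pv\|_2^2=\tfrac12\|Uv_1+v_2\|_2^2,\qquad \|(I-P)v\|_2^2=\tfrac12\|Uv_1-v_2\|_2^2.$$
Both are at least $\frac14\|v\|_2^2$ if $|v_2^TUv_1|\le\frac12\|v_1\|_2\|v_2\|_2$. For uniformly random $U$, this condition fails with probability at most $2e^{-n_1/8}<N^{-2}$, by the standard bound on spherical caps. So we may fix $U$ for which it holds for all the vectors $y_i-y_j$ and $\nabla\hat F(y_i)$. Define
$$\|v\|^2=\|Pv\|_2^2+\kappa^2\|(I-P)v\|_2^2.$$
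Then AN.1 holds, and
$$\|\nabla\hat F(y_i)\|_*\ge\gamma/4,\qquad \|y_i-y_j\|_2\le(2/\kappa)\|y_i-y_j\|. \tag{5.4}$$

*Local models.* Let $\Omega(v)=\|v\|^4/(1+\|v\|^2)$. This function and its first two derivatives vanish at $0$. Its second and third derivatives are bounded in $\|\cdot\|$, and $\Omega(v)\ge\|v\|^2-1$. Put
$$f_i(y)=Q_i(y)+(C_1+2)\sqrt\kappa\;\Omega\big((y-y_i)/\sqrt\kappa\big).$$
We show that $f_i$ is bounded below. Write $y_i=(x_i,x_i')$, $y-y_i=v=(v_1,v_2)$ and $t=\|v\|$. The Taylor polynomial of the convex function $\Psi$ is at least $-t$. That of $-\hat\chi G$ vanishes if $\|x_i'\|_2\ge2\sqrt E$. Otherwise, it is at least $-C(E+\|v\|_2^2)$, and
$$\|v\|_2^2\le3\|v_2\|_2^2+4t^2/\kappa^2\le6\|x_i'+v_2\|_2^2+24E+4t^2/\kappa^2.$$
In both cases, it is at least $-C_1(E+\|x_i'+v_2\|_2^2+t^2/\kappa^2)$ for a suitable absolute $C_1$, which we now fix. Including the quadratic term of $\hat F$ and the small additions, we obtain
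$$Q_i(y)\ge-C_1E-1-2t-(C_1+1)t^2/\kappa^2.$$
Since $t^2/\sqrt\kappa-2t\ge-\sqrt\kappa$, it follows that
$$f_i\ge-C(E+\sqrt\kappa). \tag{5.5}$$

Next, fix $y$, let $d_i=\|y-y_i\|$, and let $j$ minimize $d_j$. By AN.1, the norm of a multilinear form in $\|\cdot\|$ is at most its Euclidean norm. Taylor's theorem for $\hat F$ and (5.4) therefore give, for $k=0,1,2$,
$$\|D^k(Q_i-Q_j)(y_j)\|\le C\min\{\kappa^{-1}\|y_i-y_j\|^{3-k},\ \|y_i-y_j\|^{2-k}\}.$$
Expand the quadratic $Q_i-Q_j$ about $y_j$, use $\|y_i-y_j\|\le2d_i$, and add the terms in $\Omega$. This yields
$$\|D^k(f_i-f_j)(y)\|\le C\min\{\kappa^{-1}d_i^{3-k},\ d_i^{2-k}\},\qquad k=0,1,2. \tag{5.6}$$
We also have $\|D^2f_i\|\le C$ and $\|D^3f_i\|\le C/\kappa$.

*Gluing.* Let $s$ be the least even integer with $s\ge\log_2N+4$, and define
$$f=\sum_iw_if_i,\qquad w_i=d_i^{-s}\Big/\sum_ld_l^{-s}.$$
After clearing denominators, the $w_i$ are rational functions without real poles. Near $y_l$, the weight $w_i$ differs from the Kronecker symbol $\delta_{il}$ by $O(d_l^s)$. So $f$ is smooth, and has the same value, gradient and Hessian as $\hat F$ at each $y_l$. The method therefore visits the same points on $f$. As $f$ is a convex combination of the $f_i$ and $f(0)\le1$, the gap bound follows from (5.5).

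Away from the points $y_l$, and for $k\le3$, we have $\|D^kd_l^{-s}\|\le C(s/d_j)^kd_l^{-s}$. Relative bounds of this form pass to sums, reciprocals and products. Thus $\|D^kw_i\|\le C(s/d_j)^kw_i$. Separating the indices with $d_i\le2d_j$ from the others gives
$$\sum_iw_i(d_i/d_j)^3\le8+N2^{3-s}\le9.$$
Apply Leibniz's rule and (5.6) to $f=f_j+\sum_iw_i(f_i-f_j)$. We obtain $\|D^2f\|\le Cs^2$ and $\|D^3f\|\le Cs^3/\kappa$. By continuity these bounds hold everywhere, and $s\le C_\eta m$. □

### 5.3 The complexity of deterministic methods

**Theorem 5.3.** For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $0<\epsilon\le\kappa_H^2/L$, and suppose that
$$\Theta\ge C_\eta,\qquad T\ge(\log\Theta)^5,\qquad n\ge C_\eta(\log\Theta)^2.$$
For every deterministic method, there are a smooth $f$ satisfying AF.1 and an admissible ellipsoidal norm such that $\|g\|_*>\epsilon$ at the first $\lfloor\Theta^{1-\eta}\rfloor$ evaluation points, and at any point returned after at most that many evaluations.

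**Proof.** Treat $x_0$ and the returned point as two further evaluations. Let $m$ be the least integer with $N=b^m\ge\Theta^{1-\eta}+2$. Then $E\le C_\eta\Theta^{1-\eta^2}$. We may assume that $n=2n_1$, since $f$ can be made independent of any remaining variables.

Let $\kappa'=(\Theta/T)^2\in[1,\kappa]$, and set
$$h=C_2m^3\frac{\Delta}{\epsilon\Theta},\qquad \alpha=\frac{5\epsilon h}\gamma,$$
where $C_2$ depends only on $\eta$. Apply Lemma 5.2, with $\kappa'$ in place of $\kappa$, to the method rescaled by $h$ and $\alpha$. This gives a function $f^0$, and we put $f(x)=\alpha f^0(x/h)$. At the first $N$ points, $\|g\|_*\ge5\epsilon/4$.

By (1.2) and (1.3),
$$\frac\Delta{\epsilon\Theta}\ge\frac\epsilon{\kappa_H}\qquad\text{and}\qquad\frac\Delta{\epsilon\Theta}=\sqrt{\frac\epsilon{\kappa'L}}.$$
Hence (5.3) gives
$$\|D^2f\|\le\frac{C_\eta m^3\epsilon}h\le\kappa_H,\qquad \|D^3f\|\le\frac{C_\eta m^4\epsilon}{\kappa'h^2}\le L,$$
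provided $C_2$ is large enough. Finally,
$$f(0)-\inf f\le C_\eta m^4\Delta\Big(\frac E\Theta+\frac1T\Big).$$
Since $m=O(\log\Theta)$ and $T\ge(\log\Theta)^5$, this is at most $\Delta$ for large $\Theta$. □

Call a deterministic method *affine-invariant* if, whenever it generates points $y_k$ on a function $h$, it generates $A^{-1}y_k$ on $x\mapsto h(Ax)$, for every nonsingular $A$. We require this only as long as the Hessians it has met are nonsingular. The method may use arbitrary memory, line searches and trial points.

**Corollary 5.4.** Let $\eta\in(0,1)$, and let $\epsilon$ be sufficiently small. There is a dimension $n\le C_\eta\log^2(1/\epsilon)$ with the following property. For every deterministic affine-invariant method, there is a smooth function $h$ on $\mathbb R^n$ with
$$h(0)-\inf h\le1,\qquad \|D^2h\|_2\le1,\qquad \|D^3h\|_2\le1,$$
on which the method needs more than $\epsilon^{-2+\eta}$ evaluations to produce a point with $\|\nabla h\|_2\le\epsilon$.

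**Proof.** Use the proof of Theorem 5.3 with $\eta/2$ in place of $\eta$, with $n=2n_1$, and with $L=\kappa_H=\Delta=1$ and $\kappa=1/\epsilon$. Then $\Theta=\epsilon^{-2}$. Write the resulting norm as $\|Av\|_2$, and let $h(y)=f(A^{-1}y)$. The Hessians met are nonsingular, by Lemma 5.2. So the method generates $y_k=Ax_k$ on $h$, and $\|\nabla h(y_k)\|_2=\|g(x_k)\|_*>\epsilon$. □

The gap between Theorems 4.2 and 5.3 can be much wider than a power of $\epsilon$. Take $L=\epsilon=1$, $\kappa_H=\sqrt\kappa$, $\Delta=(\log\kappa)^5$ and $n=\lceil C_\eta\log^2\kappa\rceil$, with $\kappa$ large. Every deterministic method then needs at least $\kappa^{(1-\eta)/2}$ evaluations in the worst case. For any fixed success probability, the randomized method needs only $(\log\kappa)^{O(1)}$.

## 6 Conclusions

The adaptive principle of [3], that a failure to overestimate should strengthen the regularisation, extends from a scalar weight to the norm itself. With random sampling, the optimal exponent $3/2$ is attained in every admissible norm, and the choice of coordinates costs only logarithms and powers of $n$. Without it, the optimal factor is essentially $\kappa^{1/2}$, until the steepest-descent exponent is reached. Deterministic affine invariance and the $\epsilon^{-3/2}$ bound are therefore incompatible, even if polynomial dependence on the dimension is allowed.

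Two questions remain open. We do not know whether the factor $n^{3/4}$ is necessary when the additive term must be polynomial in $n$. We also do not know whether a bound polylogarithmic in $\kappa$ can be achieved with polynomial arithmetic cost. Algorithm 2.1 computes with the convex hull of a polynomial sublevel set and minimizes its models globally. It establishes what is possible in terms of evaluations, and is not proposed as a practical solver.
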